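# Exactly Unbiased Over-the-Air MoE Training in One Slot: No Error Floor and Order-Optimal Channel Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an over-the-air mixture of experts (MoE), the wireless channel adds the outputs of the selected experts, so its noise enters the loss before the gradient is taken. Kou, Lei, Zhu and Yang proved that training converges for a noise-smoothed objective. Their guarantee for the true objective stops at an error floor. Multilevel Monte Carlo can remove such a floor, but it sends each sample a random number of times and loses logarithmic factors without second-order regularity. We prove convergence for the true objective at rate $O(T^{-1/2})$ with exactly one slot per sample, at the original bandwidth and power budget, and at every signal-to-noise ratio (SNR) $\Gamma$. The loss needs only a Lipschitz gradient. At high SNR, the channel term in the gradient variance falls from order $\Gamma^{-1}$ to order $\Gamma^{-2}(1+d^{-1}\ln\Gamma)$, where $d$ is the output dimension. For all $\Gamma\le e^d$, our variance is minimax optimal up to a constant among unbiased one-slot schemes. For cross-entropy, a second scheme is exactly unbiased under a hard limit on every transmitted symbol, whereas peak-limited linear aggregation needs superpolynomially many slots.

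## I. Introduction

Cloud–edge MoE systems keep a large backbone in the cloud and place the experts on wireless clients. In AirMoE [1], the selected clients transmit simultaneously and the channel forms their weighted sum. Aggregation then takes one slot, however many experts are active.

Training through this channel meets two obstacles. The first is bias: the loss gradient is nonlinear in the aggregate, so zero-mean noise shifts its expectation. The main theorem of [1, Thm. 2] therefore concerns a smoothed objective, and its consequence for the true objective holds only above a floor $\epsilon_{\rm floor}>0$ [1, Lemmas 3–4]. The second is the cost of the known remedy. Multilevel Monte Carlo (MLMC) cancels the bias by observing a sample repeatedly, which gives up the fixed latency of over-the-air aggregation.

Both obstacles can be overcome within the existing slot, because the receiver of [1] discards the quadrature component. We use that component to carry a folded copy of each expert's output. Our contributions are as follows.

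- **Convergence without a floor.** The bound of [1, Thm. 2] holds for the true objective, with one slot per sample and no assumption on the Hessian of the loss (Theorems 1 and 2).
- **Optimal channel variance.** We gain a factor of order $\Gamma$ at high SNR. A converse matches this and shows that MLMC over linear retransmissions cannot (Lemma 2 and Theorem 3).
- **Exactness at peak power.** For cross-entropy, the loss used in [1], the floor disappears even when every symbol is amplitude limited (Lemma 3).
- **Limits at peak power.** That last result cannot be obtained with linear aggregation, and it does not extend uniformly to general smooth losses (Theorems 4 and 5).

**Table I.** Guarantees for $\mathbb E\|\nabla\widetilde{\mathcal L}\|^2\le\epsilon$, where $\widetilde{\mathcal L}$ is the true objective. Variance orders are for $1\le\Gamma\le e^d$.

| Method | Loss | Slots per sample | Channel variance × mean slots | Total slots |
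|---|---|---|---|---|
| AirMoE [1] | Lipschitz Hessian | 1 | $\Gamma^{-1}$, biased | $(\epsilon-\epsilon_{\rm floor})^{-2}$, if $\epsilon>\epsilon_{\rm floor}$ |
| Unbiased MLMC [7], [8] | Hölder Hessian | random, unbounded | at least $\Gamma^{-1}$ | $\epsilon^{-2}$ |
| Truncated MLMC [6], [8] | Lipschitz gradient | random | depends on $\epsilon$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| Estimator A (average power) | Lipschitz gradient | 1 | $\Gamma^{-2}$ | $\epsilon^{-2}$ |
| Estimator B (peak power) | cross-entropy | 1 | $\Gamma^{-1}$ | $\epsilon^{-2}$ |

Section II discusses earlier work, and Section III fixes the model. Section IV constructs the estimators, Section V states their guarantees, and Section VI gives lower bounds. Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Over-the-Air MoE and Noisy Forward Passes

We use the architecture and optimization setting of [1]. Yang, Wang and Huang [2] study over-the-air MoE inference. Kong, Zhang and Yuan [3] analyze SGD with perturbed forward and backward passes and show that persistent forward perturbations can prevent convergence. The analyses in [1] and [3] evaluate the gradient at the perturbed output. We change the transmitted signal and the gradient estimator.

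### B. Multilevel Debiasing

Randomized telescoping was developed by Rhee and Glynn [4] and applied to functions of expectations by Blanchet and Glynn [5]. If retransmission is allowed, our problem is an instance of conditional stochastic optimization, for which MLMC gradients are known [6], [7]. Şen, Hu and Kuhn [8] give a recent general treatment. With a Hölder Hessian they obtain $O(\epsilon^{-2})$ complexity in our squared-norm convention. Without it, their bound for the untruncated estimator diverges and the truncated estimator loses a squared logarithm.

Removing the floor by repetition is thus a consequence of existing work. Estimator A borrows the random level from that work. Its new ingredient is a telescoping identity that links different nonlinear codes although only one of them is transmitted.

### C. Over-the-Air Computing with Modulo Codes

Nazer and Gastpar [9] refine an uncoded Gaussian sum with lattice codes. Related constructions include modulo-lattice modulation [10] and layered lattice computation [11]. Lemma 1 is a finite-dimensional version of this idea. Such codes reduce the error in the sum, but a nonlinear function of the decoded sum is still biased.

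### D. Corrected Scores

Stefanski [12] and Novick and Stefanski [13] cancel Gaussian noise by adding imaginary Gaussian noise. This is exact for suitable entire functions, but softmax has poles. Exact debiasing is also possible for other noise laws, such as discrete Laplace noise [14]. Estimator B starts from the imaginary-noise idea, stops short of the poles, and obtains the missing boundary term from the quadrature component.

## III. Over-the-Air MoE Formulation

### A. Network and Computation Setting

For each sample, routing activates $K$ clients. Client $j$ holds its weighted output $a_j=\beta_jy_j\in\mathbb R^d$, and the MoE prediction is $y=\sum_ja_j$. Let $Y$ be the label, $\Theta$ the parameters, and $J$ the Jacobian of $y$ in $\Theta$. Write $f=\nabla\ell(\cdot,Y)$ for the gradient of the loss in the prediction.

### B. Communication Model

A *slot* consists of $d$ complex symbols. The cloud receives

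$$r=\sum_j\gamma_jx_j+z,\qquad z\sim\mathcal{CN}(0,\sigma_c^2I),$$

where the gains are known and satisfy $|\gamma_j|^2\ge\gamma_{\rm th}$. The *average constraint*, used in [1], is $\mathbb E\|x_j\|^2\le P_0$. The stronger *peak constraint* requires every symbol to have squared modulus at most $P_0/d$. The SNR is

$$\Gamma=\frac{P_0\gamma_{\rm th}}{d\sigma_c^2}.$$

Our clients send $x_j=\sigma_c(u_j+\mathrm iv_j)/(\sqrt2\gamma_j)$ with $u_j,v_j\in\mathbb R^d$. After rescaling, the cloud has

$$r_I=\sum_ju_j+Z,\qquad r_Q=\sum_jv_j+Z',\tag{1}$$

with independent standard Gaussian vectors $Z,Z'$. The transmitted energy satisfies

$$\|x_j\|^2\le\frac{P_0}{2d\Gamma}\big(\|u_j\|^2+\|v_j\|^2\big),\tag{2}$$

and the same inequality holds symbol by symbol. The cloud and clients share a random seed. As in the analysis of [1], only the forward aggregation is noisy.

### C. Optimization Objective

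The true objective is $\widetilde{\mathcal L}(\Theta)=\mathbb E\,\ell(y(\Theta),Y)$. Following [1, Thm. 2], we fix the clients' routing memories and work with a smooth routing surrogate. A random point is *$\epsilon$-stationary* if $\mathbb E\|\nabla\widetilde{\mathcal L}\|^2\le\epsilon$.

## IV. Methodology

Both estimators turn one slot into an estimate $\hat f$ of $f(y)$. Below, $R^2$ bounds $\mathbb E\|a_j\|^2$.

### A. Folded Aggregation

Choose a block length $b$ dividing $d$, and put

$$h(\tau)=1+\frac{\max\{0,\ln\tau\}}b,\qquad \theta^2=\frac{\tau}{72h(\tau)},$$

where $\tau>0$ is the SNR used in the current slot. Take a lattice in $\mathbb R^b$ with packing radius $\sqrt{b\tau}/3$ and covering radius at most $\sqrt{b\tau}$. Appendix A constructs one. Let $[\cdot]$ subtract the nearest lattice point in each block.

If $\theta\ge1$, the clients and the cloud use

$$u_j=\frac{\sqrt{d\tau}}R\,a_j,\qquad v_j=[\theta u_j],\qquad \tilde y=\frac R{\sqrt{d\tau}}\Big(r_I+\frac{[r_Q-\theta r_I]}\theta\Big).\tag{3}$$

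If $\theta<1$, they use the same $u_j$, with $v_j=0$ and $\tilde y=Rr_I/\sqrt{d\tau}$.

Write $e_\tau=\tilde y-y$. Lemma 1 shows that its law does not depend on the expert outputs, even when unfolding fails. The cloud can therefore simulate $e_\tau$ for any $\tau$.

### B. Estimator A: General Losses at Average Power

Suppose first that $\Gamma\ge1$. Draw a shared level $l\in\{0,1,\dots\}$ with probability $p_l$, where

$$p_l=2\cdot3^{-l-1},\qquad \tau_l=2^{l-1}\Gamma,\qquad c_l=\tfrac32(3^l-1).$$

Run folded aggregation once at SNR $\tau_l$. The cloud independently simulates $e^+\sim e_{\tau_{l+1}}$ and $e^-\sim e_{\tau_{l-1}}$, and returns

$$\hat f=(1+c_l)\,f(\tilde y+e^+)-c_l\,f(\tilde y+e^-).\tag{4}$$

The second term vanishes when $l=0$.

The construction rests on a symmetry. Physical noise of level $l$ plus simulated noise of level $l+1$ has the same law as physical noise of level $l+1$ plus simulated noise of level $l$. Consecutive levels therefore cancel in expectation.

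If $\Gamma<1$, the clients stay silent with probability $1-\Gamma$, and the cloud returns $f(0)$. Otherwise they run the scheme designed for SNR $1$, obtaining $\hat f_1$, and the cloud returns $f(0)+(\hat f_1-f(0))/\Gamma$.

### C. Estimator B: Cross-Entropy at Peak Power

Let the output consist of $n$ pixels with $C\ge2$ logits each, so $d=nC$. Let $\ell$ be the sum of the pixelwise cross-entropies. Each block of $f(y)$ is then a softmax vector minus a one-hot label. Suppose $\|a_j\|_\infty\le A$, where we take $A\ge\pi$. Set

$$k_0=\Big\lceil\frac{4A^2(1+\ln C)}\Gamma\Big\rceil,\qquad k=\min\{k_0,n\},\qquad s^2=\frac{A^2}{k\Gamma},\qquad \varsigma^2=\frac{\pi^2}{k\Gamma}.$$

Select $\lfloor n/k\rfloor$ pixels uniformly at random and give each of their logits $k$ symbols of the slot. At high SNR, $k=1$ and all pixels are selected.

Treat each selected logit independently, in scalar notation. Draw a shared frequency $\omega\sim\mathrm{Exp}(1)$. In each of the $k$ symbols, client $j$ sends

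$$u_j=\frac{\sqrt\Gamma}A\,a_j,\qquad v_j=\frac{\sqrt\Gamma}\pi\,[\omega a_j]_{2\pi},\tag{5}$$

where $[\cdot]_{2\pi}$ reduces to $[-\pi,\pi)$. Averaging and rescaling (1) gives

$$\tilde y=y+sZ,\qquad \phi\equiv\omega y+\varsigma Z'\pmod{2\pi},$$

with independent standard Gaussians $Z,Z'$.

The cloud draws $\xi\sim N(0,s^2)$. With

$$q=\Pr(\xi>1),\qquad \delta=\frac{s\,e^{-1/(2s^2)}}{\sqrt{2\pi}},\qquad w_0=e^{\varsigma^2/2}\frac\delta q,$$

it forms a complex logit $\zeta$ and a weight $w$:

$$(\zeta,w)=\begin{cases}(\tilde y+\mathrm i\xi,\ 1),&|\xi|\le1,\\[2pt] \big(\tilde y\pm\mathrm i,\ w_0e^{\pm\mathrm i(\omega\tilde y-\phi)}\big),&\pm\xi>1.\end{cases}\tag{6}$$

For a selected pixel, it computes

$$\hat p=\operatorname{Re}\Big(\operatorname{softmax}(\zeta_1,\dots,\zeta_C)\prod_{c=1}^Cw_c\Big).\tag{7}$$

For the other pixels, set $\hat p=0$. The corresponding block of $\hat f$ is $\hat p/\vartheta$ minus the one-hot label, where $\vartheta=\lfloor n/k\rfloor/n$.

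### D. Overall Training Procedure

**Algorithm 1.** For $t=1,\dots,T$:

1. Draw a fresh sample, and compute the routing, weights and expert outputs as in [1].
2. Use one slot and fresh randomness to obtain $\hat f$ from Estimator A or B.
3. Backpropagate $g_t=J^\top\hat f$ and set $\Theta_{t+1}=\Theta_t-\alpha_tH_tg_t$.

## V. Theoretical Guarantees under Channel Noise

### A. Assumptions

**Assumption 1 (Objective and sampling).** $\widetilde{\mathcal L}$ is $L$-smooth, and $\Delta=\widetilde{\mathcal L}(\Theta_1)-\inf\widetilde{\mathcal L}$ is finite. The noiseless sample gradient $J^\top f(y)$ has mean $\nabla\widetilde{\mathcal L}$ and variance at most $\sigma^2$.

**Assumption 2 (Output energy).** Activated clients satisfy $\mathbb E\|a_j\|^2\le R^2$. If $\Gamma<1$, we choose $R$ so that $\mathbb E\|y\|^2\le R^2$ as well.

**Assumption 3 (Loss and forward map).** The map $f$ is $L_y$-Lipschitz for every label, and $\|J\|\le G$.

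**Assumption 4 (Update).** The stepsizes are deterministic. The symmetric matrix $H_t$ is determined before round $t$ and satisfies $mI\preceq H_t\preceq MI$, with $m>0$.

An energy bound is implicit in [1], where it turns channel truncation into the receive-scaling floor $\rho_{\min}=P_0\gamma_{\rm th}/R^2$. Both parts of Assumption 2 hold if $\|y_j\|\le R$. For a fixed active set, the second part enlarges $R$ by at most a factor $K$.

In this notation, the variance bound and error floor of [1] are

$$\sigma_{\rm eff}^2=\sigma^2+\frac{G^2L_y^2R^2}{2\Gamma},\qquad \epsilon_{\rm floor}=\frac{G^2\rho_H^2R^4}{8\Gamma^2}.\tag{8}$$

Here $\rho_H$ is the Lipschitz constant of the loss Hessian, which we do not assume to exist.

### B. Gradient Statistics

**Lemma 1 (Folded aggregation).** The error $e_\tau$ is a function of $(Z,Z')$ alone, has mean zero, and satisfies

$$\mathbb E\|e_\tau\|^2\le216R^2h(\tau)/\tau^2.$$

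*Proof.* See Appendix A.

**Lemma 2 (Exactness at average power).** Under Assumptions 2 and 3, Estimator A meets the average constraint. For every sample, its conditional mean is $f(y)$. Moreover,

$$\mathbb E\|\hat f-f(y)\|^2\le V_A:=c_*\,\frac{L_y^2R^2\,h(\Gamma)}{\Gamma(\Gamma+2)},\tag{9}$$

where $c_*$ is an absolute constant.

*Proof.* See Appendix B.

With $b=d$, we have $h(\Gamma)\le2$ for all $\Gamma\le e^d$. With $b=1$, folding is scalar rounding and takes linear time, at the cost of a factor $1+\ln\Gamma$ at high SNR.

**Lemma 3 (Exactness at peak power).** In the setting of Section IV-C, Estimator B meets the peak constraint at every $\Gamma>0$. It is uniformly bounded, and for every sample its conditional mean is $f(y)$. Hence $\mathbb E\|\hat f-f(y)\|^2\le V_B$ for a finite $V_B$ depending only on $n,C,A,\Gamma$. If $n\ge k_0$, one may take

$$V_B=\frac{256\,nA^2(1+\ln C)}\Gamma.\tag{10}$$

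*Proof.* See Appendix C.

For the same logits, the channel term in (8) has order $G^2nCA^2/\Gamma$. Thus (10) also replaces the number of classes by its logarithm.

### C. Main Result

**Theorem 1 (Convergence to a stationary point of the true objective).** Let Assumptions 1–4 hold, and let $\Gamma>0$ be arbitrary. Run Algorithm 1 with Estimator A and put $\sigma_*^2=\sigma^2+G^2V_A$. Each iteration uses one slot and meets the average constraint. If $0<\alpha_t\le m/(LM^2)$, then

$$\frac{\sum_{t=1}^T\alpha_t\,\mathbb E\|\nabla\widetilde{\mathcal L}(\Theta_t)\|^2}{\sum_{t=1}^T\alpha_t}\le\frac{2\Delta}{m\sum_{t=1}^T\alpha_t}+\frac{LM^2\sigma_*^2\sum_{t=1}^T\alpha_t^2}{m\sum_{t=1}^T\alpha_t}.\tag{11}$$

In particular, $\liminf_t\mathbb E\|\nabla\widetilde{\mathcal L}(\Theta_t)\|^2=0$ whenever $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

In the setting of Section IV-C, Estimator B gives the same conclusions under the peak constraint, with $\sigma_*^2=\sigma^2+G^2V_B$.

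*Proof.* See Appendix D.

Inequality (11) has the form of [1, Thm. 2], with the true objective in place of the smoothed one and $\sigma_*^2$ in place of $\sigma_{\rm eff}^2$. The floor in (8) is therefore not a limit imposed by the channel.

**Remark 1 (Repetition in place of power variation).** For $\Gamma\ge1$, an SNR of $2^l\Gamma$ can be realized by scaling the signal down and sending it $2^l$ times. This runs Estimator A at parameter $2\Gamma$ with two slots on average and no power boost. The gain over MLMC therefore persists in the retransmission model.

### D. $\epsilon$-Stationarity and Iteration Complexity

**Theorem 2 (Complexity at every accuracy).** In either case of Theorem 1, take the constant stepsize

$$\alpha=\min\Big\{\frac m{LM^2},\sqrt{\frac{2\Delta}{LM^2\sigma_*^2T}}\Big\}.$$

An iterate $\hat\Theta$ chosen uniformly from the first $T$ satisfies

$$\mathbb E\|\nabla\widetilde{\mathcal L}(\hat\Theta)\|^2\le\frac{2LM^2\Delta}{m^2T}+\frac{2M}m\sqrt{\frac{2L\Delta\sigma_*^2}T}.$$

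Thus, for every $\epsilon>0$, an $\epsilon$-stationary point is reached within

$$T=O\Big(1+\frac{LM^2\Delta}{m^2}\Big(\frac1\epsilon+\frac{\sigma_*^2}{\epsilon^2}\Big)\Big)$$

samples and the same number of slots.

*Proof.* See Appendix D.

The order $\epsilon^{-2}$ is that of SGD without a channel. It cannot be improved for general smooth objectives with bounded-variance gradient oracles [15].

## VI. Lower Bounds and Analyses

### A. Optimality of the Channel Variance

**Theorem 3 (Variance converse).** Let $y\sim N(0,R^2I/d)$, $a_j=y/K$, $|\gamma_j|^2=\gamma_{\rm th}$ and $\ell(y)=L_y\|y\|^2/2$. Suppose the cloud learns about $y$ only through the channel, and that $\mathbb E[\hat f\mid y]=f(y)$. Put $V=\mathbb E\|\hat f-f(y)\|^2$.

(i) Every randomized one-slot scheme meeting the average constraint has

$$V\ge\frac{L_y^2R^2}{K^2\Gamma(K^2\Gamma+2)}.$$

(ii) Let $K=1$, and suppose the client sends scalar multiples of $y$ over a random number of slots. Suppose this number and the multipliers are independent of $y$ and the channel noise, and the expected total energy is at most $\nu P_0$. Then $\nu V\ge L_y^2R^2/(2\Gamma)$.

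*Proof.* See Appendix E.

Part (i) with $K=1$ shows that (9), with $b=d$, is minimax optimal up to an absolute constant for $\Gamma\le e^d$. For each fixed $K$, its dependence on $\Gamma$ in this range is also optimal. Part (ii) applies to unbiased MLMC built on the linear aggregation of [1].

### B. Linear Aggregation at Peak Power

A *linear method with noise $s_0$* chooses $\Theta_t$ from its past observations. For a fresh sample, it then observes the label, the Jacobian and $y(\Theta_t)+s_0Z_t$. Its final output may be any randomized function of these observations. This covers the aggregation of [1] with a capped gain and arbitrary postprocessing, since a smaller gain can be simulated by adding noise.

**Theorem 4 (Superpolynomial cost).** Fix $s_0>0$. For all sufficiently small $\epsilon$, there are two cross-entropy instances with $n=C=2$, logits in $[-1,1]$, and $L,\Delta,G,\sigma$ bounded by absolute constants, with the following property. Every linear method that returns an $\epsilon$-stationary point on both needs

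$$T\ge(1/\epsilon)^{\frac18\ln\ln(1/\epsilon)}.$$

*Proof.* See Appendix F.

Estimator B solves these instances in $O(\epsilon^{-2})$ slots. No processing at the receiver can replace its nonlinear encoding.

### C. General Losses at Peak Power

**Theorem 5 (No uniform extension).** Fix $d\ge5$, $K=2$, the channel and $P_0$. For every $V<\infty$, there is a bounded loss, with derivatives of orders one to three bounded in norm by $1$, for which no peak-limited one-slot scheme satisfies

$$\mathbb E\hat f=f(a_1+a_2),\qquad \mathbb E\|\hat f-f(a_1+a_2)\|^2\le V$$

for all $a_1,a_2\in[0,1]^d$. The encoders and decoder may be randomized and may depend on the loss.

*Proof.* See Appendix G.

These losses satisfy the regularity assumption of [1]. An exact one-slot estimator with a uniform variance bound over that class must therefore allow unbounded instantaneous power, as Estimator A does.

## VII. Conclusion

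One over-the-air slot per sample suffices to train an MoE to stationarity of its true objective. At average power, this holds for every loss with a Lipschitz gradient, with order-optimal channel variance. At peak power, it holds for cross-entropy.

Like [1], we assume fixed routing memories, smooth routing, perfect channel knowledge and an exact backward pass. The constants are not optimized, and the one in (9) is large, so the variance gain is a statement about order. Theorem 3 concerns gradient estimators and does not bound the complexity of every conceivable training protocol.

## Appendix A: Proof of Lemma 1

*The lattice.* We use the greedy argument of Rogers [16]. Start with $\Lambda=\mathbb Z^b$, which has minimum distance $1$. Suppose its covering radius $\mu$ exceeds $3/2$. Choose a point at distance $\mu$ from $\Lambda$, and choose $v\in\Lambda/3$ within $\mu/3$ of it. Then $\operatorname{dist}(v,\Lambda)\ge2\mu/3>1$.

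The set $\Lambda\cup(\Lambda+v)\cup(\Lambda-v)$ is thus a lattice with minimum distance $1$ and one third of the covolume. The covolume cannot fall below the volume of a ball of radius $1/2$, so the process stops. The final lattice has packing radius $1/2$ and covering radius at most $3/2$. Rescale it.

*The error.* Let $\theta\ge1$ and $W=Z'-\theta Z$. Modulo the lattice, $r_Q-\theta r_I$ equals $W$. With $Q(W)=W-[W]$, (3) gives

$$e_\tau=\frac R{\theta\sqrt{d\tau}}\big(Z'-Q(W)\big).$$

Outside a null set of ties, this is an odd function of $(Z,Z')$, so it has mean zero.

In one block, $\|Q(W)\|\le2\|W\|$, and $Q(W)=0$ if $\|W\|^2<b\tau/9$. Each coordinate of $W$ has variance $\lambda=1+\theta^2\le2\theta^2$. Hence $\lambda\le\tau/36$ and $b\tau/(9\lambda)\ge4bh(\tau)$. The chi-square density and a Chernoff bound give

$$\mathbb E[\chi_b^2;\ \chi_b^2\ge x]=b\Pr(\chi_{b+2}^2\ge x)\le b\,2^{1+b/2}e^{-x/4}.$$

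Since $\tau\ge72$, we have $e^{-bh(\tau)}=e^{-b}/\tau$. In each block, therefore,

$$\mathbb E\|Z'-Q(W)\|^2\le2b+16\lambda b\,2^{b/2}e^{-b}/\tau\le3b.$$

Summing over blocks gives $\mathbb E\|e_\tau\|^2\le3R^2/(\tau\theta^2)$, which is the claim. If $\theta<1$, the error is a centered Gaussian with second moment $R^2/\tau$, and the same bound holds. ∎

## Appendix B: Proof of Lemma 2

First let $\Gamma\ge1$, and condition on the sample.

*Power.* We have $\sum_lp_l\tau_l=\Gamma$, $\|u_j\|^2=d\tau_l\|a_j\|^2/R^2$ and $\|v_j\|^2\le d\tau_l$. By (2), the conditional mean energy is at most $\frac{P_0}2(1+\|a_j\|^2/R^2)$. Assumption 2 gives the average constraint.

*Second moment.* Put $D=864R^2h(\Gamma)/\Gamma^2$. Since $h(\tau_l)\le(l+1)h(\Gamma)$, Lemma 1 gives

$$\mathbb E\|e_{\tau_l}\|^2\le D_l:=(l+1)4^{-l}D,$$

and $D_l$ is decreasing. Write

$$\hat f-f(y)=\big(f(\tilde y+e^+)-f(y)\big)+c_l\big(f(\tilde y+e^+)-f(\tilde y+e^-)\big).$$

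Given $l$, the three noises are independent and centered. The conditional second moment is thus at most $4L_y^2(D+c_l^2D_{l-1})$, with the last term absent at $l=0$. Using $p_lc_l^2\le\frac32\,3^l$, we obtain

$$\mathbb E\|\hat f-f(y)\|^2\le L_y^2D\Big(4+18\sum_{l\ge1}l(3/4)^{l-1}\Big)=292L_y^2D.\tag{12}$$

In particular, $\hat f$ is integrable.

*Mean.* Let $F_l=\mathbb Ef(y+e_{\tau_l}+e_{\tau_{l+1}})$, with independent noises. Given $l$, the two evaluations in (4) have means $F_l$ and $F_{l-1}$. Also,

$$p_l(1+c_l)=1-3^{-l-1},\qquad p_lc_l=1-3^{-l}.$$

The sum over levels therefore telescopes:

$$\mathbb E[\hat f;\ l\le N]=(1-3^{-N-1})F_N.$$

Since $\|F_N-f(y)\|\le L_y\sqrt{2D_N}\to0$, dominated convergence gives $\mathbb E\hat f=f(y)$.

*Low SNR.* If $\Gamma<1$, the scheme for SNR $1$ has mean energy at most $P_0/\Gamma$ and is used with probability $\Gamma$. The resulting estimator meets the constraint and is unbiased. Its conditional variance is at most

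$$\Gamma^{-1}\mathbb E\|\hat f_1-f(0)\|^2\le\Gamma^{-1}L_y^2\big(292\cdot864R^2+\|y\|^2\big).$$

Average over the sample. Finally, $\min\{\Gamma^{-1},\Gamma^{-2}\}\le3/(\Gamma(\Gamma+2))$, so (9) holds in both cases with $c_*=10^6$. ∎

## Appendix C: Proof of Lemma 3

In (5), $|u_j|,|v_j|\le\sqrt\Gamma$. The peak constraint follows from (2).

*A scalar identity.* Let $g$ be holomorphic near the strip $|\operatorname{Im}z|\le1$ and bounded on it. We claim that (6) satisfies

$$\mathbb E[w\,g(\zeta)]=g(y).\tag{13}$$

Put $\Psi(z)=g(y+z)e^{-|z|^2/(2s^2)}$, so that $\bar\partial\Psi=-z\Psi/(2s^2)$. Apply the Cauchy–Pompeiu formula

$$\Psi(0)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\Psi(z)}z\,dz-\frac1\pi\iint_\Omega\frac{\bar\partial\Psi(z)}z\,du\,dv,\qquad z=u+\mathrm iv,$$

to $\Omega=[-X,X]\times[-1,1]$. As $X\to\infty$, the vertical sides vanish. Writing $\varphi_s$ for the $N(0,s^2)$ density, we get

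$$g(y)=\iint_{|v|\le1}g(y+u+\mathrm iv)\varphi_s(u)\varphi_s(v)\,du\,dv+\delta\sum_\pm\int\frac{g(y+u\pm\mathrm i)}{1\mp\mathrm iu}\varphi_s(u)\,du.$$

The first term is the contribution of $|\xi|\le1$ to (13). Given $u=\tilde y-y$,

$$e^{\varsigma^2/2}\,\mathbb E\,e^{\pm\mathrm i(\omega\tilde y-\phi)}=\int_0^\infty e^{-\omega}e^{\pm\mathrm i\omega u}\,d\omega=\frac1{1\mp\mathrm iu}.$$

Each event $\pm\xi>1$ has probability $q$, so these events contribute the two boundary terms. This proves (13).

*Unbiasedness.* If $|\operatorname{Im}z_c|\le a<\pi/2$ for all $c$, then

$$\operatorname{Re}\sum_ce^{z_c}\ge\cos a\sum_c|e^{z_c}|.$$

Softmax is therefore holomorphic near the product of unit strips. Its $\ell_1$ norm on that product is at most $\varrho=1/\cos1$. Applying (13) to one independent coordinate at a time shows that (7) has mean $p$, the softmax of the pixel's true logits. Division by $\vartheta$ corrects for pixel selection. The weights are bounded, so $\hat f$ is bounded.

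*Variance.* Let $n\ge k_0$. Then $\varsigma^2\le s^2\le1/(4+4\ln C)<0.148$. Fix a selected pixel, and let $E$ be the event that some $|\xi_c|>1$.

At a point of the product strip with softmax value $P$, the derivative in direction $v$ is $P\circ v-P(P^\top v)$, where $\circ$ is the entrywise product. Its norm is at most $(\varrho+\varrho^2)\|v\|_\infty$, and $(\varrho+\varrho^2)^2<28$. The variables $|sZ_c+\mathrm i\xi_c|^2$ are independent exponentials of mean $2s^2$, so their maximum has mean at most $2s^2(1+\ln C)$. Hence

$$\mathbb E[\|\hat p-p\|^2;\ E^c]\le56s^2(1+\ln C).$$

The Mills-ratio bounds give $1\le\delta/q\le1+s^2$, so $1\le w_0^2\le e^{3s^2}<1.56$. On $E$, we have $\|\hat p-p\|\le(1+\varrho)\prod_c|w_c|$. Put $\eta=2Cqw_0^2$. A union bound and independence give

$$\mathbb E\Big[\prod_c|w_c|^2;\ E\Big]\le\eta(1+\eta/C)^{C-1}\le\eta e^\eta.$$

Use $q\le\delta$, $Ce^{-1/(4s^2)}\le1/e$ and $e^{-1/(4s^2)}\le4s^2/e$. Together they give $\eta\le s^2/3$. Since $(1+\varrho)^2<8.2$, the event $E$ contributes at most $3s^2$. Thus

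$$\mathbb E\|\hat p-p\|^2\le60s^2(1+\ln C)\le15.$$

If $k=1$, summing over pixels proves (10). If $k\ge2$, then $\vartheta\ge1/(2k)$ and $k\le8A^2(1+\ln C)/\Gamma$. Each block of $\hat f$ has variance at most $(15+1)/\vartheta\le32k$, which again gives (10). ∎

## Appendix D: Proofs of Theorems 1 and 2

Condition on the past and write $\nabla_t=\nabla\widetilde{\mathcal L}(\Theta_t)$. Then

$$g_t-\nabla_t=J^\top\big(\hat f-f(y)\big)+\big(J^\top f(y)-\nabla_t\big).$$

By Lemma 2 or 3, the first term is centered given the sample. The two terms are therefore orthogonal, and $g_t$ has mean $\nabla_t$ and variance at most $\sigma_*^2$.

The rest is the standard descent argument [17]. Smoothness and Assumption 4 give

$$\mathbb E_t\widetilde{\mathcal L}(\Theta_{t+1})\le\widetilde{\mathcal L}(\Theta_t)-\alpha_tm\|\nabla_t\|^2+\tfrac12LM^2\alpha_t^2\big(\|\nabla_t\|^2+\sigma_*^2\big).$$

Since $LM^2\alpha_t\le m$, taking expectations and summing yields

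$$\frac m2\sum_t\alpha_t\mathbb E\|\nabla_t\|^2\le\Delta+\frac12LM^2\sigma_*^2\sum_t\alpha_t^2.$$

This is (11), and the statement about the limit inferior follows.

For a constant stepsize, the right side of (11) is $2\Delta/(m\alpha T)+LM^2\sigma_*^2\alpha/m$. In the first term, bound $1/\alpha$ by the sum of the reciprocals of its two candidate values. In the second, bound $\alpha$ by its second candidate value. This proves Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Assume $V<\infty$ and put $v=V/L_y^2$. By unbiasedness, the estimate $\frac{R^2}{R^2+v}\hat f/L_y$ of $y$ has mean squared error $R^2v/(R^2+v)$. The Gaussian rate–distortion bound gives

$$I(y;\hat f)\ge\tfrac d2\ln(1+R^2/v).\tag{14}$$

Let $S$ collect all random seeds, which are independent of $y$. In (i), the received signal has mean energy at most $K^2\gamma_{\rm th}P_0$ before noise. The Gaussian maximum-entropy bound gives

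$$I(y;\hat f)\le I(y;r\mid S)\le d\ln(1+K^2\Gamma).$$

Comparison with (14) proves (i).

In (ii), condition on the number of slots and the multipliers. The matched-filter output $\sqrt{2d\tau}\,y/R+Z$ is sufficient for $y$, and the energy constraint says $\mathbb E\tau\le\nu\Gamma$. By Jensen's inequality, $I(y;\hat f)\le\frac d2\ln(1+2\nu\Gamma)$. Comparison with (14) proves (ii). ∎

## Appendix F: Proof of Theorem 4

We use moment matching, as in Cai and Low [18]. Let $\mu$ be the arcsine law on $[-1,1]$, and let $\mathsf T_k$ be the Chebyshev polynomial of odd degree $k$. The probability laws $d\mu_\pm=(1\pm\mathsf T_k)\,d\mu$ have equal moments of every order below $k$.

*The instances.* Draw $U\sim\mu_\pm$. The first pixel has logits $(\sin\Theta+U,0)$ and an independent uniform label. The second has logits $(\cos\Theta,0)$ and always has the first label. All problem constants are bounded independently of $k$.

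With $S(x)=1/(1+e^{-x})$, define

$$\psi(v)=\mathbb E_\mu S(v+U)-\tfrac12,\qquad \chi(v)=\mathbb E_\mu[\mathsf T_k(U)S(v+U)].$$

The two objectives have derivatives

$$\widetilde{\mathcal L}_\pm'(\Theta)=B(\Theta)\pm\cos\Theta\,\chi(\sin\Theta),\qquad B(\Theta)=\cos\Theta\,\psi(\sin\Theta)+\sin\Theta\,S(-\cos\Theta).$$

*No point is nearly stationary for both.* We have $\psi(0)=0$ and $0\le\psi'\le1/4$. Also, $S(-\cos\Theta)\ge1/4$ always, and $S(-\cos\Theta)\ge1/2$ when $\cos\Theta<0$. Hence $|B(\Theta)|\ge|\sin\Theta|/4$. Since $|\chi'|\le1/4$ and $|\chi(0)|\le1/4$,

$$\max_\pm|\widetilde{\mathcal L}_\pm'|\ge\tfrac14|\sin\Theta|+|\cos\Theta|\,|\chi(\sin\Theta)|\ge\max\{|\sin\Theta|,|\cos\Theta|\}\,|\chi(0)|.$$

To bound $\chi(0)$, use the partial fraction expansion

$$S(u)=\frac12+\sum_{j\ge0}\frac{2u}{u^2+(2j+1)^2\pi^2}.$$

The classical integral $\mathbb E_\mu[\mathsf T_k(U)/(z-U)]=(z-\sqrt{z^2-1})^k/\sqrt{z^2-1}$, evaluated at $z=\mathrm ia$ with $a>0$, gives

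$$\mathbb E_\mu\frac{U\,\mathsf T_k(U)}{U^2+a^2}=\frac{(-1)^{(k-1)/2}}{\sqrt{1+a^2}\,\big(a+\sqrt{1+a^2}\big)^k}.$$

All terms in the resulting series have the same sign. The term $j=0$ alone gives $|\chi(0)|\ge7^{-k}/2$. Therefore

$$\widetilde{\mathcal L}_+'(\Theta)^2+\widetilde{\mathcal L}_-'(\Theta)^2\ge49^{-k}/8\qquad\text{for all }\Theta.\tag{15}$$

*The instances are hard to distinguish.* The Jacobian and labels carry no information about the sign. After the known terms are subtracted, the informative observations are independent copies of $U+s_0Z$, whatever points the method queries.

Expand

$$\frac{\varphi_{s_0}(x-u)}{\varphi_{s_0}(x)}=\sum_{j\ge0}\mathrm{He}_j(x/s_0)\frac{(u/s_0)^j}{j!}.$$

The Hermite polynomials are orthogonal, with squared norms $j!$. The moments of $\mu_\pm$ agree below order $k$ and differ by at most $2$ thereafter. By Cauchy–Schwarz, the total variation distance for one observation is at most

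$$\Big(\sum_{j\ge k}\frac{s_0^{-2j}}{j!}\Big)^{1/2}\le\frac{e^{1/(2s_0^2)}s_0^{-k}}{\sqrt{k!}}=:\eta_k.$$

If $T\eta_k\le1/2$, the two laws of the output have common mass at least $1/2$. By (15), the expected squared gradient is then at least $49^{-k}/32$ on one instance.

Take the largest odd $k$ with $49^{-k}/32>\epsilon$. Success on both instances forces

$$\ln T\ge\tfrac k2\ln k-O(k)=\Big(\frac1{2\ln49}-o(1)\Big)\ln\frac1\epsilon\,\ln\ln\frac1\epsilon.$$

Since $2\ln49<8$, the theorem follows. ∎

## Appendix G: Proof of Theorem 5

We adapt the discrepancy method of communication complexity [19]. Let $N$ be an odd prime. For $i,j\in\{0,\dots,N-1\}^d$, put

$$H_{ij}=\cos\big(2\pi\|i+j\|^2/N\big).$$

This is the real part of a discrete Fourier matrix multiplied on both sides by diagonal unitary matrices. Hence $\|H\|\le N^{d/2}$. Writing $\operatorname{avg}$ for the uniform average over $(i,j)$, we obtain

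$$|\operatorname{avg}H_{ij}\alpha_i\beta_j|\le N^{-d/2}\|\alpha\|_\infty\|\beta\|_\infty\tag{16}$$

for all complex vectors $\alpha,\beta$. The quadratic Gauss sum also gives $\operatorname{avg}H_{ij}^2\ge(1-N^{-d/2})/2\ge1/4$.

Fix a smooth $\psi$ supported in $(-1/2,1/2)^d$, with derivatives through order three bounded in norm by $1$ and with $\partial_1\psi(0)=c_d>0$. The loss

$$\ell(y)=N^{-3}\sum_{k\in\mathbb Z^d}\cos(2\pi\|k\|^2/N)\,\psi(Ny-k)$$

has the required regularity. At $a_1=i/N$ and $a_2=j/N$, the first coordinate of $f(a_1+a_2)$ is $c_dN^{-2}H_{ij}$.

Suppose a scheme as in the theorem exists, and fix its random seeds. The normalized observation is $r=x_i+x_j'+Z\in\mathbb R^{2d}$. Here $\|x_i\|,\|x_j'\|\le B$, where $B$ depends only on the channel and $P_0$. With $\varphi$ the standard Gaussian density, set

$$q(r)=\operatorname{avg}H_{ij}\varphi(r-x_i-x_j'),\qquad \bar q(r)=\operatorname{avg}\varphi(r-x_i-x_j').$$

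For a standard Gaussian vector $\xi$,

$$\varphi(r-x_i-x_j')=\varphi(r)\,\mathbb E_\xi\big[e^{(r+\mathrm i\xi)^\top x_i}\,e^{(r+\mathrm i\xi)^\top x_j'}\big].$$

So (16) gives $|q(r)|\le N^{-d/2}\varphi(r)e^{2B\|r\|}$. Also $\bar q(r)\ge\varphi(r)e^{-2B\|r\|-2B^2}$. It follows that $\int q^2/\bar q\le C_{B,d}N^{-d}$, with a finite constant independent of the seeds.

The first coordinate $\hat f^{(1)}$ of the estimate has second moment at most $V+1$ at every input. Unbiasedness, followed by Cauchy–Schwarz over $r$ and the seeds, gives

$$\frac{c_d}{4N^2}\le\operatorname{avg}H_{ij}\,\mathbb E[\hat f^{(1)}\mid i,j]\le\sqrt{(V+1)\,C_{B,d}\,N^{-d}}.$$

For $d\ge5$, this fails when $N$ is large. ∎
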